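\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W_M}
\newcommand{\Hn}{\mathbb H_n}
\newcommand{\hn}{\hat h_n}
\newcommand{\fMS}{\hat f_n^{MS}}
\newcommand{\FMS}{\hat F_n^{MS}}
\newcommand{\hMS}{\hat h_n^{MS}}
\newcommand{\dn}{\delta_n}
\newcommand{\en}{\varepsilon_n}
\newcommand{\Pconv}{\stackrel{\mathcal P}{\longrightarrow}}

\title{A short consistency proof for the maximum smoothed likelihood estimator
in the current status continuous mark model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an event time under current status censoring, together with a continuous mark that is
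revealed only if the event precedes the inspection. Groeneboom, Jongbloed and Witte introduced a
maximum smoothed likelihood estimator (MSLE) of the joint distribution function, and derived its
consistency from theorems on the Kullback-Leibler convergence of histograms. We give a short
elementary proof. Two deterministic inequalities bound the uniform error of the MSLE in terms of
the $L_1$-error of the histogram, and the only probabilistic input is the variance of a binomial
variable. The binwidth condition is unchanged, while the continuity and boundedness conditions on
the densities can be dropped and empty cells are allowed.
\end{abstract}

\noindent{\bf Keywords}: current status data, continuous mark, smoothed likelihood, convex model,
uniform consistency

\medskip
\noindent{\bf AMS Subject Classification}: 62G05, 62G20, 62N02.

\section{Introduction}
In many survival studies the time $X$ of an event cannot be recorded. Each subject is inspected
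once, at a time $T$, and one only learns whether $X\le T$. For such current status data the
nonparametric maximum likelihood estimator (MLE) of the distribution function of $X$ is consistent,
see Groeneboom and Wellner (1992). Groeneboom, Maathuis and Wellner (2008) show that this remains
true if an event that has occurred also reveals one of finitely many causes.

In the current status continuous mark (CSCM) model, the cause is replaced by a continuous variable
$Y$. Hudgens, Maathuis and Gilbert (2007) encounter such marks in HIV vaccine trials. The MLE of
the joint distribution function $F_0$ of $(X,Y)$ is now inconsistent, as shown by Maathuis and
Wellner (2008), who repair it by discretizing the mark. Kernel plug-in estimators are studied by
Groeneboom, Jongbloed and Witte (2011), and Bayesian estimators by Jongbloed, van der Meulen and
Pang (2021).

The estimator that concerns us is the maximum smoothed likelihood estimator (MSLE) of Groeneboom,
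Jongbloed and Witte (2012), henceforth GJW, in which a histogram takes the place of the empirical
distribution. Their main result, Theorem 3.2, states that the MSLE converges to $F_0$ in
probability: in $L_1$, pointwise and uniformly. Theirs is the only proof of this result known to us.
Its main step is to show that the Kullback-Leibler divergence between the histogram and an
approximation of the true observation density tends to zero. This rests on two theorems of Barron,
Gy\"orfi and van der Meulen (1992), and is delicate because the observation density vanishes on
part of the boundary. For a kernel-based MSLE in the interval censoring model without marks,
Groeneboom (2014) obtains consistency from a characterization by duality conditions.

In this paper we avoid the Kullback-Leibler divergence. We compare the MSLE with the
\emph{midpoint} between itself and a competitor, so that the likelihood ratio is at most two. For
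ordinary MLEs in convex models this device is well known, see Pfanzagl (1988) and van de Geer
(1993). Closest to our use of it is Proposition 3 of van der Vaart and Wellner (2000), which
Groeneboom, Maathuis and Wellner (2008, Theorem 3.1) combine with a Glivenko-Cantelli theorem. Our
observation is that for a smoothed likelihood no such theorem is needed: a histogram converges in
$L_1$, hence uniformly over \emph{all} test functions bounded by one. The idea of bounding the error
of an MSLE by that of the initial density estimator appears, for monotone densities, in Eggermont
and LaRiccia (2000).

Section \ref{sec:model} recalls the model and the estimator, and section \ref{sec:cons} contains
the consistency proof. In section \ref{sec:disc} we compare it with the original argument. Two
routine facts, the existence of a maximizer and the $L_1$-convergence of histograms, are proved in
appendix \ref{app}, so that the proof depends on none of the papers cited.

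\section{The model and the estimator}\label{sec:model}
In this section we fix the notation and define the MSLE. Let $\F$ be the class of Lebesgue
probability densities on $\W=[0,M_1]\times[0,M_2]$. For $f\in\F$, write $F$ for its distribution
function, $F_X(t)=F(t,M_2)$ for the first marginal, and $\partial_2F(t,z)=\int_0^tf(u,z)\,du$. The
pair $(X,Y)$ has density $f_0\in\F$, with corresponding $F_0$ and $F_{0,X}$. The inspection time
$T\ge0$ is independent of $(X,Y)$, with distribution function $G$ and density $g$. We observe $n$
independent copies of $W=(T,1_{\{X\le T\}}Y)$, and denote their empirical measure by $\Hn$.

Let $\lambda$ be the sum of two-dimensional Lebesgue measure on $\W$ and one-dimensional Lebesgue
measure on the edge $[0,M_1]\times\{0\}$. We write $\|\cdot\|_1$ for the norm of $L_1(\lambda)$ and
$\|\cdot\|_\infty$ for the supremum norm on $\W$. Members of $\F$ are taken to be zero on the edge,
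so that for them $\|\cdot\|_1$ is the usual $L_1$-norm. On $\W$, the observation $W$ has
$\lambda$-density $h_{f_0}$, where
\[
h_f(t,z)=g(t)\,q_f(t,z),\qquad
q_f(t,z)=\begin{cases}\partial_2F(t,z),&z>0,\\ 1-F_X(t),&z=0.\end{cases}
\]
The map $f\mapsto q_f$ is affine, and since $\int_0^{M_2}\partial_2F(t,z)\,dz=F_X(t)$,
\begin{equation}\label{mass}
\int h_f\,d\lambda=G(M_1)\le1\qquad\text{for all }f\in\F.
\end{equation}
The discrepancy between $f$ and $f_0$ that is visible at inspection time $t$ is
\[
d_f(t)=\big|F_X(t)-F_{0,X}(t)\big|+\int_0^{M_2}\big|\partial_2F(t,z)-\partial_2F_0(t,z)\big|\,dz.
\]
The first term is at most the integral of $|f-f_0|$ over $(t,M_1]\times[0,M_2]$, and the second is
at most its integral over $[0,t]\times[0,M_2]$. Hence
\begin{equation}\label{contr}
\|h_f-h_{f_0}\|_1=\int_0^{M_1}d_f\,dG\le\|f-f_0\|_1.
\end{equation}

Following GJW, divide $(0,M_1]$ into $k_n$ intervals $A_{n,i}=((i-1)\dn,i\dn]$ and $(0,M_2]$ into
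$l_n$ intervals $B_{n,j}=((j-1)\en,j\en]$. The rectangles $A_{n,i}\times B_{n,j}$ and the segments
$A_{n,i}\times\{0\}$ are called cells. There are $N_n=k_n(l_n+1)$ cells, and they partition $\W$ up
to a $\lambda$-null set. The histogram $\hn$ equals $\Hn(C)/\lambda(C)$ on the cell $C$. Let $\F_n$
be the convex set of all $f\in\F$ that are constant on each cell. The MSLE is
\[
\fMS\in\mathop{\rm arg\,max}_{f\in\F_n}\,l^S(f),\qquad l^S(f)=\int\hn\log q_f\,d\lambda,
\]
where $0\log0=0$. Its distribution function is denoted by $\FMS$, and $\hMS=h_{\fMS}$.

\begin{lemma}\label{lem:exist}
For every sample, $l^S$ attains a finite maximum on $\F_n$.
\end{lemma}

This is a compactness argument, see appendix \ref{app}. The maximizer need not be unique if some
cells are empty, but the bounds below hold for all maximizers simultaneously.

\section{Uniform consistency of $\FMS$}\label{sec:cons}
In this section we prove consistency under the following conditions.
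\begin{itemize}
\item[$(F)$] $f_0$ is a Lebesgue probability density on $\W$.
\item[$(G)$] $G$ is strictly increasing on $[0,M_1]$.
\item[$(C)$] $\dn\to0$, $\en\to0$ and $n\dn\en\to\infty$.
\end{itemize}
Condition $(C)$ is condition $(C.1)$ of GJW. Conditions $(F)$ and $(G)$ are implied by their $(F.1)$
and $(G.1)$, which require $f_0$ to be continuous with support $\W$, and $g$ to be uniformly
continuous and bounded away from zero and infinity on $(0,M_1)$.

The first lemma says that an observation density from the model that is close to the histogram is
also close to $\hMS$.

\begin{lemma}\label{lem:mid}
For every sample and every $f\in\F_n$,
\[
\|\hMS-h_f\|_1^2\le4\,\|\hn-h_f\|_1.
\]
\end{lemma}

\begin{proof}
Write $\hat f=\fMS$, let $m=(\hat f+f)/2\in\F_n$, and put
$\psi=(q_{\hat f}-q_f)/(q_{\hat f}+q_f)$, with $0/0=0$. Then
\[
|\psi|\le1,\qquad q_{\hat f}=(1+\psi)q_m,\qquad q_f=(1-\psi)q_m.
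\]
The maximum $l^S(\hat f)$ is finite, and so is $l^S(m)$, because $q_m\ge q_{\hat f}/2$. Therefore
\begin{equation}\label{basic}
0\le l^S(\hat f)-l^S(m)=\int\hn\log(1+\psi)\,d\lambda\le\int\psi\,\hn\,d\lambda.
\end{equation}
The function $\psi h_m=(h_{\hat f}-h_f)/2$ has integral zero by (\ref{mass}), so
$\int\psi^2h_m\,d\lambda=-\int\psi h_f\,d\lambda$. By the Cauchy-Schwarz inequality, (\ref{mass})
and (\ref{basic}),
\[
\tfrac14\|h_{\hat f}-h_f\|_1^2=\Big(\int|\psi|\,h_m\,d\lambda\Big)^2\le\int\psi^2h_m\,d\lambda
\le\int\psi\,(\hn-h_f)\,d\lambda\le\|\hn-h_f\|_1.\qedhere
\]
\end{proof}

The second lemma leads from the observation density back to the distribution function. It is a
quantitative version of a familiar monotonicity argument, for which see Schick and Yu (2000), GJW,
and Jongbloed, van der Meulen and Pang (2021, Lemma 3.6). We bound increments of $F$ by those of
$F_X$, which treats all points of $\W$ at once, including the boundary. Let $\omega$ be the modulus
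of continuity of $F_{0,X}$, and for $0<\eta<M_1$ let
\[
\gamma(\eta)=\min_{0\le s\le M_1-\eta}\big\{G(s+\eta)-G(s)\big\}.
\]
Since $G$ is continuous, $(G)$ gives $\gamma(\eta)>0$.

\begin{lemma}\label{lem:inv}
Assume $(F)$ and $(G)$. For every $f\in\F$ and $0<\eta<M_1$,
\[
\|F-F_0\|_\infty\le\omega(2\eta)+\frac{2}{\gamma(\eta)}\,\|h_f-h_{f_0}\|_1.
\]
\end{lemma}

\begin{proof}
Put $r=\|h_f-h_{f_0}\|_1/\gamma(\eta)$. By the equality in (\ref{contr}), every subinterval of
$[0,M_1]$ of length $\eta$ contains a point at which $d_f\le r$. Given $(t,z)\in\W$, choose such
points $a\in[t-\eta,t]$ and $b\in[t,t+\eta]$, taking instead $a=0$ if $t<\eta$, and $b=M_1$ if
$t>M_1-\eta$. As $d_f(0)=0$ and $F_X(M_1)=F_{0,X}(M_1)=1$, we have in all cases
\begin{equation}\label{ab}
|F(a,z)-F_0(a,z)|+|F_X(a)-F_{0,X}(a)|\le d_f(a)\le r,\qquad |F_X(b)-F_{0,X}(b)|\le r.
\end{equation}
Every bivariate distribution function satisfies
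\[
F(a,z)\le F(t,z)\le F(a,z)+F_X(b)-F_X(a).
\]
Applying this to $F_0$, and then to $F$ together with (\ref{ab}), gives
\[
0\le F_0(t,z)-F_0(a,z)\le\omega(2\eta),\qquad -r\le F(t,z)-F_0(a,z)\le\omega(2\eta)+2r.
\]
Hence $|F(t,z)-F_0(t,z)|\le\omega(2\eta)+2r$.
\end{proof}

Together, the two lemmas give the consistency theorem.

\begin{theorem}\label{th:main}
Under $(F)$, $(G)$ and $(C)$, we have $\|\hMS-h_{f_0}\|_1\Pconv0$ and
\[
\sup_{(t,z)\in\W}\big|\FMS(t,z)-F_0(t,z)\big|\Pconv0.
\]
In particular, $\|\FMS-F_0\|_1\Pconv0$, and $\FMS(t,z)\Pconv F_0(t,z)$ for every $(t,z)\in\W$.
\end{theorem}

\begin{remark}
This contains Theorem 3.2 of GJW and, on taking $z=M_2$, the uniform consistency of the marginal
estimator. It also contains the Hellinger consistency of $\hMS$ (their Lemma 3.1), because
$(\sqrt x-\sqrt y)^2\le|x-y|$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
We use the same competitor as GJW, the density $\bar f_n\in\F_n$ obtained by averaging $f_0$ over
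each cell. By Lemma \ref{lem:hist}, $e_n=\|\bar f_n-f_0\|_1\to0$ and $\|\hn-h_{f_0}\|_1\Pconv0$.
By (\ref{contr}), $\|h_{\bar f_n}-h_{f_0}\|_1\le e_n$. So Lemma \ref{lem:mid} with $f=\bar f_n$ and
the triangle inequality give
\begin{equation}\label{final}
\|\hMS-h_{f_0}\|_1\le2\big(\|\hn-h_{f_0}\|_1+e_n\big)^{1/2}+e_n\Pconv0.
\end{equation}
Given $x>0$, the uniform continuity of $F_{0,X}$ allows us to fix $\eta\in(0,M_1)$ with
$\omega(2\eta)\le x/2$. By Lemma \ref{lem:inv},
\[
P\big(\|\FMS-F_0\|_\infty>x\big)\le P\big(\|\hMS-h_{f_0}\|_1>x\gamma(\eta)/4\big)\longrightarrow0.
\]
Pointwise convergence follows, and so does $L_1$-convergence, since $\lambda$ is finite.
\end{proof}

\section{Discussion}\label{sec:disc}
GJW compare the MSLE directly with $\bar f_n$. This obliges them to control the unbounded function
$\log(\hn/h_{\bar f_n})$, which is the purpose of their Lemmas A.1--A.3: two uniform approximation
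results and a three-term decomposition of the Kullback-Leibler divergence. Two of the terms are
handled by the theorems of Barron, Gy\"orfi and van der Meulen (1992). For the third they use a
positive lower bound on the cell averages of $h_{f_0}$. That step needs a further argument, since
under their conditions the averages over $A_{n,1}\times B_{n,j}$ are $O(\dn)$. In Lemma
\ref{lem:mid} the bounded function $\psi$ takes the place of the logarithm, and small values of the
densities play no role. Lemma \ref{lem:inv} replaces their passage from $L_1$-convergence to
pointwise convergence by contradiction, and from there to uniform convergence.

As a result, we need neither their integrability conditions on $\log h_{f_0}$ nor their assumption
that all cells are occupied with probability tending to one. Theorem \ref{th:main} also covers the
density $g(t)=2t$ used in their simulations, which satisfies $(G)$ but not $(G.1)$.

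The convergence in Theorem \ref{th:main} holds almost surely as well. Hoeffding's (1963) inequality
states that an average of $n$ independent variables with values in $[-1,1]$ exceeds its mean by
more than $x>0$ with probability at most $e^{-nx^2/2}$. The sum $\sum_C|\Hn(C)-p_C|$ in
(\ref{var}) below is the maximum of $2^{N_n}$ such centered averages, one for each choice of signs.
It therefore exceeds $x$ with probability at most $2^{N_n}e^{-nx^2/2}$, which is summable because
$N_n=o(n)$. By the Borel-Cantelli lemma the bound in (\ref{final}) tends to zero almost surely, and
Lemma \ref{lem:inv} applies as before.

Our inequalities are not designed to give sharp rates. In particular, they do not address the
asymptotic normality at rate $n^{2/5}$ conjectured by GJW.

\appendix
\section{Auxiliary results and proofs}\label{app}
In this appendix we supply the two standard facts used above.

\begin{proof}[Proof of Lemma \ref{lem:exist}]
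The set $\F_n$ is a compact simplex in $\mathbb R^{k_nl_n}$. On it, $f\mapsto q_f(t,z)$ is
continuous and bounded by $\max(1,1/\en)$. Hence $l^S$ is bounded above and, by Fatou's lemma,
upper semicontinuous, so it attains its maximum. For the uniform density, $q_f(t,z)$ equals
$t/(M_1M_2)$ if $z>0$ and $1-t/M_1$ if $z=0$. Then $\log q_f$ is integrable, and as $\hn$ is
bounded, the maximum is finite.
\end{proof}

The $L_1$-convergence of histograms is classical, see Devroye and Gy\"orfi (1985). For
$u\in L_1(\lambda)$, let $\Pi_nu$ be the function that equals $\lambda(C)^{-1}\int_Cu\,d\lambda$ on
each cell $C$. In this notation $\bar f_n=\Pi_nf_0$.

\begin{lemma}\label{lem:hist}
Under $(C)$, we have $\|\Pi_nu-u\|_1\to0$ for every $u\in L_1(\lambda)$, and
${\rm E}\,\|\hn-h_{f_0}\|_1\to0$.
\end{lemma}

\begin{proof}
If $v$ is continuous on $\W$, then $\|\Pi_nv-v\|_1\to0$ by uniform continuity, since the diameters
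of the cells tend to zero. As $\Pi_n$ is a linear contraction of $L_1(\lambda)$, it follows that
$\limsup_n\|\Pi_nu-u\|_1\le2\|u-v\|_1$. The continuous functions are dense in $L_1(\lambda)$, which
proves the first claim.

For the second, $n\Hn(C)$ is binomial with parameters $n$ and $p_C=\int_Ch_{f_0}\,d\lambda$, and
$\sum_Cp_C\le1$. Two applications of the Cauchy-Schwarz inequality give
\begin{equation}\label{var}
{\rm E}\,\|\hn-\Pi_nh_{f_0}\|_1={\rm E}\sum_C\big|\Hn(C)-p_C\big|
\le\sum_C\sqrt{\frac{p_C}{n}}\le\sqrt{\frac{N_n}{n}}.
\end{equation}
This tends to zero because $N_n\le2M_1M_2/(\dn\en)$. Now apply the first claim to $u=h_{f_0}$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barron, A.~R., L.~Gy\"orfi and E.~C. van der Meulen (1992). Distribution estimation
consistent in total variation and in two types of information divergence.
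\emph{IEEE Trans. Inform. Theory} 38, 1437--1454.
\item Devroye, L. and L.~Gy\"orfi (1985). \emph{Nonparametric Density Estimation: The $L_1$ View}.
New York: Wiley.
\item Eggermont, P.~P.~B. and V.~N. LaRiccia (2000). Maximum likelihood estimation of smooth
monotone and unimodal densities. \emph{Ann. Statist.} 28, 922--947.
\item Groeneboom, P. (2014). Maximum smoothed likelihood estimators for the interval censoring
model. \emph{Ann. Statist.} 42, 2092--2137.
\item Groeneboom, P., G.~Jongbloed and B.~I. Witte (2011). Smooth plug-in inverse estimators in the
current status continuous mark model. arXiv:1102.1875.
\item Groeneboom, P., G.~Jongbloed and B.~I. Witte (2012). A maximum smoothed likelihood estimator
in the current status continuous mark model. \emph{J. Nonparametr. Stat.} 24, 85--101. Statements
are numbered as in arXiv:1109.1172.
\item Groeneboom, P., M.~H. Maathuis and J.~A. Wellner (2008). Current status data with competing
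risks: consistency and rates of convergence of the MLE. \emph{Ann. Statist.} 36, 1031--1063.
\item Groeneboom, P. and J.~A. Wellner (1992). \emph{Information Bounds and Nonparametric Maximum
Likelihood Estimation}. Basel: Birkh\"auser.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Hudgens, M.~G., M.~H. Maathuis and P.~B. Gilbert (2007). Nonparametric estimation of the
joint distribution of a survival time subject to interval censoring and a continuous mark variable.
\emph{Biometrics} 63, 372--380.
\item Jongbloed, G., F.~van der Meulen and L.~Pang (2021). Bayesian nonparametric estimation in the
current status continuous mark model. arXiv:1911.10387.
\item Maathuis, M.~H. and J.~A. Wellner (2008). Inconsistency of the MLE for the joint distribution
of interval-censored survival times and continuous marks. \emph{Scand. J. Statist.} 35, 83--103.
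\item Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric
families, in particular: mixtures. \emph{J. Statist. Plann. Inference} 19, 137--158.
\item Schick, A. and Q.~Yu (2000). Consistency of the GMLE with mixed case interval-censored data.
\emph{Scand. J. Statist.} 27, 45--55.
\item van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood
estimators. \emph{Ann. Statist.} 21, 14--44.
\item van der Vaart, A.~W. and J.~A. Wellner (2000). Preservation theorems for Glivenko-Cantelli
and uniform Glivenko-Cantelli classes. In \emph{High Dimensional Probability II}, 115--133.
Boston: Birkh\"auser.
\end{list}

\end{document}
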